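\documentclass[onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{Arbitrary phase diagrams in a neural networks society with weak corroboration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the moral foundations model of Vicente, Susemihl, Jeric\'o and Caticha, five-dimensional perceptrons learn from their neighbors under a peer pressure $\alpha$, giving weight $\delta$ to corroborating opinions. Simulations and mean field theory give a single transition line, with the network entering only through its average degree. We ask how much of this picture holds on general networks. Let $0<\delta<1$ and $\kappa=\alpha\delta/(1-\delta)$. On an open region containing $\{\kappa\le4/3\}$ we determine all limiting order parameters: they are exactly the pointwise limits of continuous functions of $(\alpha,\delta)$ with values in $[0,1]$. The agents and the interactions are all identical, and only the graph is chosen. On compact subsets of this region, networks of bounded degree approximate any continuous target. They can also be ordered and disordered on any two disjoint compact subsets, with any prescribed limiting average degree above two. The constant $4/3$ cannot be replaced by one larger than $64/9$, since for $\kappa>64/9$ opinion correlations are bounded below by a multiple of bond percolation connectivities on every network.
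\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Models in sociophysics are usually studied on a few convenient graphs, while the network of the society they describe is largely unknown. It is therefore useful to know which of their predictions follow from the behavior of the agents and which depend on the graph.

Our aim is to examine this question for the model of moral opinion formation of Vicente, Susemihl, Jeric\'o and Caticha \cite{VSJC}, which continues the work in \cite{CV}. Each agent is a normalized perceptron with an opinion $h_i\in[-1,1]$ about a common issue. Agents learn from neighbors who disagree with them and, with a relative weight $\delta$, from those who agree. The inverse temperature $\alpha$ represents peer pressure.

Three conclusions are drawn in \cite{VSJC} from a mean field approximation and from simulations on Barab\'asi--Albert and Facebook networks. One transition line separates the ordered phase from the disordered one. In the ordered regime fitted to the data, more corroboration or more pressure raises the mean opinion and reduces diversity. Finally, the topology matters only through the average degree. For $\delta=1$ the model is an ordinary ferromagnet, and correlation inequalities \cite{Ginibre} do show that the order parameter increases with $\alpha$ on every graph.

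Can the same be done for $\delta<1$? We find that the answer depends on the combination
\[
\kappa=\frac{\alpha\delta}{1-\delta}.
\]
For $0<\delta<1$ and $\kappa\le4/3$, the order parameter can be made to converge to any continuous function of $(\alpha,\delta)$ with values in $[0,1]$, and to any pointwise limit of such functions. This describes all possible limits (Corollary~\ref{cor:all}). On compact sets, continuous functions can be approximated with bounded degrees (Theorem~\ref{thm:main}), and order and disorder can still be placed at will when the average degree is fixed (Corollary~\ref{cor:degree}). This freedom cannot be extended to any point with $\kappa>64/9$ (Theorem~\ref{thm:perc}).

The closest earlier work known to us concerns reentrance. Schonmann and Tanaka \cite{ST} found it for the Ising model in a field on a tree. Brightwell, H\"aggstr\"om and Winkler \cite{BHW} constructed trees and locally modified lattices on which the hard-core and Widom--Rowlinson models have more than one critical point. These examples show that monotonicity can fail, but do not determine which phase diagrams occur. Prescribed transition temperatures and prescribed pressure functions have been obtained in thermodynamic formalism \cite{KQW,KQ,Presc}, and universal spin models can simulate other Hamiltonians \cite{DC}. In those works the interaction is designed to fit the target. Here the interaction is given, is the same on every edge, and changes with the parameters that the network has to detect.

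We borrow several tools. Attaching pendant graphs to change the weight of a spin is a standard device \cite{Fisher,BHW}. Obtaining reliable connections from switches in series and in parallel goes back to Moore and Shannon \cite{MS}. Our lower bound is in the spirit of Wells' comparison between continuous and Ising ferromagnets \cite{Wells}, which covers $\delta=1$. The two steps specific to the present model are Lemma~\ref{lem:sep}, which builds an agent that distinguishes two parameter values in either direction, and Lemma~\ref{lem:loud}, which shows that no agent can be silenced when $\kappa$ is large.

Section~\ref{sec:model} defines the model and the region in which we work. Section~\ref{sec:switch} constructs the switches, and Section~\ref{sec:net} assembles them into networks. Section~\ref{sec:perc} proves the lower bound. We interpret the results in Section~\ref{sec:disc} and close with some open questions.

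\section{Statistical mechanics model}
\label{sec:model}

Agents occupy the $N$ vertices of a finite simple graph $G$ with edge set $E$. Agent $i$ has a moral vector $\mathbb J_i$ on the unit sphere of $\mathbb R^5$ and an opinion $h_i=\mathbb J_i\cdot\mathbb Z$ about a fixed unit vector $\mathbb Z$. Under the uniform measure, $h_i$ has density $\frac34(1-h^2)$. We write $h_i=\sigma_iu_i$. A priori the sign $\sigma_i$ is uniform, and the amplitude $u_i=|h_i|$ has law
\[
\nu(du)=\tfrac32(1-u^2)\,du\quad\text{on }[0,1],\qquad\text{with mean }\mu=\tfrac38 .
\]
The social cost of \cite{VSJC} is
\begin{equation}
\mathcal H=\sum_{ij\in E}V_\delta(h_i,h_j),\qquad
V_\delta(h,h')=-\frac{1+\delta}{2}hh'+\frac{1-\delta}{2}|hh'| .
\end{equation}
Averages in the Boltzmann distribution, with weight $e^{-\alpha\mathcal H}$, are denoted by $\av{\cdot}_G$. The parameters are $z=(\alpha,\delta)\in\cP=(0,\infty)\times(0,1)$. With
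\[
a=\alpha(1+\delta)/2,\qquad b=\alpha(1-\delta)/2,
\]
an edge has weight $e^{ah_ih_j-bu_iu_j}\in[e^{-\alpha},e^{\alpha}]$. Averaging this weight over the relative sign gives $\psi_z(u_iu_j)$, where
\begin{equation}
\psi_z(t)=e^{-bt}\cosh(at)=\tfrac12\left(e^{\alpha\delta t}+e^{-\alpha t}\right).
\end{equation}
This function is log-convex and strictly convex.

On a finite graph $\av{h_i}=0$ by symmetry. We therefore use the usual finite-size versions of the order parameter and of the width of the opinion histogram:
\begin{equation}
m_G(z)=\av{\bar h^2}_G^{1/2},\qquad
v_G(z)=\Big\langle\frac1N\sum_i(h_i-\bar h)^2\Big\rangle_G,\qquad
\bar h=\frac1N\sum_ih_i .
\end{equation}

Given the amplitudes, the signs form a zero-field Ising ferromagnet with couplings $J_{ij}=au_iu_j$. We use three classical facts \cite{Ginibre,Grimmett}.
\begin{enumerate}
\item[(F1)] In such a ferromagnet every product of signs has nonnegative expectation (Griffiths' first inequality). This remains true if some pairs of signs are constrained to be equal.
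\item[(F2)] There is a random set of \emph{open} edges, the random-cluster representation, for which the Ising correlation of $\sigma_i$ and $\sigma_j$ is the probability of an open path from $i$ to $j$. It stochastically dominates independent percolation with edge probabilities $\tanh J_e$, and is dominated by independent percolation with probabilities $1-e^{-2J_e}$.
\item[(F3)] If each of finitely many binary variables equals $1$ with conditional probability at least $p$ given all the others, they dominate independent Bernoulli variables of parameter $p$.
\end{enumerate}

Our building blocks are \emph{rooted graphs}: finite connected graphs $H$ with at least one edge and a marked vertex $o$. Integrating out all the other agents multiplies the prior of the root by a constant times $e^{F_H(u_o)}$, where
\begin{equation}
F_H(u)=\log\Big\langle\exp\Big(u\sum_{i\sim o}(ah_i-bu_i)\Big)\Big\rangle_{H-o}.
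\end{equation}
The sign of the root drops out by symmetry. Define
\[
f_H(z)=F_H(1),\qquad g_H(z)=-F_H'(0)=b\sum_{i\sim o}\av{u_i}_{H-o}>0 .
\]
Both are continuous in $z$. Since $F_H$ is convex and vanishes at zero,
\begin{equation}\label{eq:convex}
-g_Hu\le F_H(u)\le f_Hu\qquad(0\le u\le1).
\end{equation}
Gluing rooted graphs at their roots adds their functions $F_H$. We write $nH$ for $n$ copies of $H$ glued in this way.

When $f_H<0$, the neighborhood of the root favors silence ($u_o=0$) over full conviction ($u_o=1$). The region of interest is the open set
\begin{equation}
\cU=\{z\in\cP:\ f_H(z)<0\text{ for some rooted graph }H\}.
\end{equation}

\begin{lemma}\label{lem:region}
Every $z\in\cP$ with $\kappa\le4/3$ belongs to $\cU$.
\end{lemma}

\begin{proof}
Let $H$ be a single edge, so that $e^{f_H}=\int\psi_z\,d\nu$. Let $\xi$ be the exponential law with mean $\mu$. The logarithm of $d\nu/d\xi$ is concave on $[0,1)$ and negative near both ends, so $\{d\nu/d\xi>1\}$ is an interval. Let $\ell$ be the affine function that agrees with $\psi_z$ at the endpoints of this interval. Then $\psi_z-\ell$ is negative inside the interval and positive outside it, so $\int(\psi_z-\ell)\,d(\xi-\nu)>0$. The two laws have the same mean, and $\mu\alpha\delta\le\mu\kappa<1$. Hence
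\[
e^{f_H}<\int\psi_z\,d\xi=\frac12\left(\frac1{1-\mu\alpha\delta}+\frac1{1+\mu\alpha}\right).
\]
The right side is at most $1$ exactly when $2\mu\kappa\le1$.
\end{proof}

\section{Switches: what can a single agent detect?}
\label{sec:switch}

We first need groups that are always unanimous.

\begin{lemma}\label{lem:clique}
In the complete graph $K_Q$, for $i\ne j$, we have $\av{1-h_ih_j}\to0$ as $Q\to\infty$, uniformly on compact subsets of $\cP$.
\end{lemma}

\begin{proof}
Put $Y=\sum_{ij\in E}(V_\delta(h_i,h_j)+\delta)$. Each summand is at least $\delta(1-h_ih_j)$. Let $Z$ be the prior expectation of $e^{-\alpha Y}$. Jensen's inequality gives $e^{\alpha\av Y}\le\av{e^{\alpha Y}}=1/Z$. Restricting every opinion to $[1-\epsilon,1]$, an interval of prior mass $c_\epsilon>0$, gives $Z\ge c_\epsilon^Qe^{-2\alpha\epsilon|E|}$. By symmetry among the edges,
\[
\alpha\delta\av{1-h_ih_j}\le2\alpha\epsilon+\frac{2\log(1/c_\epsilon)}{Q-1}.
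\]
Let $Q\to\infty$ and then $\epsilon\to0$.
\end{proof}

In particular, if a root is joined to $p$ vertices of $K_Q$, then
\begin{equation}\label{eq:excite}
(f,g)\longrightarrow(\log\psi_z(p),\,pb)\qquad(Q\to\infty).
\end{equation}

Next, the root of $nH$ behaves as a switch controlled by the sign of $f_H$.

\begin{lemma}\label{lem:switch}
As $n\to\infty$, $\av{u_o}_{nH}\to1$ uniformly on compact subsets of $\{f_H>0\}$, and $\av{u_o}_{nH}\to0$ uniformly on compact subsets of $\{f_H<0\}$. At each point of the second set, $n\av{u_o}_{nH}\to1/g_H$ and $\av{u_o^2}_{nH}=O(n^{-2})$.
\end{lemma}

\begin{proof}
The law of $u_o$ is proportional to $e^{nF_H}\nu$. Suppose $f_H>0$. By \eqref{eq:convex}, $F_H\le(1-\epsilon)f_H$ on $[0,1-\epsilon]$. Since $|F_H'|\le\alpha\deg(o)$, we also have $F_H\ge(1-\epsilon/2)f_H$ on an interval ending at $1$, whose length is bounded below on compact sets. So the probability of $[0,1-\epsilon]$ tends to zero uniformly.

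Suppose $f_H<0$. By \eqref{eq:convex},
\[
\av{u_o}_{nH}\le\frac{\int ue^{nf_Hu}\,d\nu}{\int e^{-ng_Hu}\,d\nu}=O(1/n),
\]
uniformly on compact sets. Substituting $u=x/n$ and dominating by $\frac32x^ke^{f_Hx}$ gives
\[
n^{k+1}\int u^ke^{nF_H}\,d\nu\longrightarrow\frac32\,\frac{k!}{g_H^{k+1}} .
\]
The cases $k=0,1,2$ give the remaining assertions.
\end{proof}

Let $T_nH$ be the graph obtained by joining a new root to the root $o$ of $nH$ by one edge. For this graph $f=\log\av{\psi_z(u_o)}_{nH}$ and $g=b\av{u_o}_{nH}$. Since $\psi_z(u)=1-bu+O(u^2)$, Lemma~\ref{lem:switch} gives
\begin{align}
n\,(f_{T_nH},g_{T_nH})&\longrightarrow(-b/g_H,\ b/g_H)&&\text{if }f_H(z)<0,\label{eq:off}\\
(f_{T_nH},g_{T_nH})&\longrightarrow(\log\psi_z(1),\ b)&&\text{if }f_H(z)>0.\label{eq:on}
\end{align}

We can now prove the central step. No order relation between the two points is assumed in it: the switch may be the one that turns off when pressure and corroboration both increase.

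\begin{lemma}\label{lem:sep}
Let $z\in\cP$ and $z'\in\cU$ be distinct. There is a rooted graph $H$ with $f_H(z)>0>f_H(z')$.
\end{lemma}

\begin{proof}
Primes will denote values at $z'$. Associate with each rooted graph the vector
\[
x_H=\big(f_H(z),g_H(z);\,f_H(z'),g_H(z')\big)\in\mathbb R^4,
\]
and let $\cC$ be the closure of the set of positive multiples of these vectors. Gluing adds the vectors, so $\cC$ is a closed convex cone. We write its elements as $(f,g;f',g')$. Any pattern of strict signs that occurs in $\cC$ also occurs for some $x_H$.

Suppose that the lemma is false. By \eqref{eq:excite}, $\cC$ contains
\[
c_p=(\log\psi_z(p),pb;\,\log\psi_{z'}(p),pb'),
\]
all of whose coordinates are positive for large $p$. We may add a small multiple of such a vector to any element of $\cC$, and therefore
\begin{equation}\label{eq:none}
\text{no element of $\cC$ has }f\ge0>f'.
\end{equation}
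Since $z'\in\cU$, some $y\in\cC$ has $f'<0$. By \eqref{eq:none} it also has $f<0$.

\emph{Step 1: a switch in the opposite direction.} We have
\[
\log\psi_z(p)=\alpha\delta p-\log2+\log(1+e^{-2ap}).
\]
Suppose $\log\psi_z(p)=\lambda\log\psi_{z'}(p)$ for a constant $\lambda$ and all large $p$. Comparing the linear, constant and vanishing terms gives in turn $\alpha\delta=\lambda\alpha'\delta'$, $\lambda=1$ and $a=a'$. These imply $z=z'$.

Thus for some large $p$ the pairs $(f,f')$ of $y$ and $c_p$ are not parallel. Along the ray $y+tc_p$, $t\ge0$, the coordinates $f$ and $f'$ become positive at different times. By \eqref{eq:none}, $f'$ does so first. Hence some rooted graph $H$ has $f_H(z)<0<f_H(z')$. Applying \eqref{eq:off} at $z$ and \eqref{eq:on} at $z'$ gives
\[
w=\lim_nx_{T_nH}=(0,0;\,\log\psi_{z'}(1),b')\in\cC .
\]

\emph{Step 2: two silent layers replace $f$ by $-g$.} Let $x=(f,g;f',g')\in\cC$ have $f,f'<0$. By \eqref{eq:convex}, $g\ge-f>0$ and $g'\ge-f'>0$. Then
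\[
Tx=(-b/g,\ b/g;\ -b'/g',\ b'/g')\in\cC .
\]
For positive multiples of vectors $x_H$ this follows from \eqref{eq:off}, and the general case follows by continuity. Applying $T$ twice,
\begin{equation}\label{eq:reset}
(-g,g;\,-g',g')\in\cC .
\end{equation}

\emph{Step 3: amplification.} Start with the vector \eqref{eq:reset} obtained from $y$, and put $t=1/(1+|\log\psi_{z'}(1)|)$. Add $tg'w$. The first two coordinates do not change, the third stays negative, and the fourth is multiplied by $R=1+tb'>1$. By Step 2, $(-g,g;-Rg',Rg')\in\cC$. The factor $R$ does not depend on $g'$, so repetition gives
\[
(-g,g;\,-R^kg',R^kg')\in\cC\qquad\text{for all }k .
\]
Dividing by $R^k$ and letting $k\to\infty$ yields $(0,0;-g',g')\in\cC$, which contradicts \eqref{eq:none}.
\end{proof}

A compactness argument, as in the lattice form of the Stone--Weierstrass theorem, passes from points to sets.

\begin{lemma}\label{lem:array}
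Let $A\subset\cP$ and $B\subset\cU$ be disjoint compact sets. There are $\gamma>0$ and finitely many rooted graphs $H_{rs}$, arranged in nonempty rows indexed by $r$, such that
\[
\max_r\min_sf_{H_{rs}}\ge\gamma\ \text{ on }A,\qquad
\max_r\min_sf_{H_{rs}}\le-\gamma\ \text{ on }B .
\]
\end{lemma}

\begin{proof}
By adding points we may assume that both sets are nonempty. Fix $z\in A$. By Lemma~\ref{lem:sep}, the open sets $\{f_H<0\}$ with $f_H(z)>0$ cover $B$. A finite subcover gives a row whose minimum is negative on $B$ and positive near $z$. Finitely many of these neighborhoods cover $A$. The maximum over the corresponding rows is continuous, positive on $A$ and negative on $B$.
\end{proof}

\section{Networks with a prescribed phase diagram}
\label{sec:net}

\begin{theorem}\label{thm:main}
Let $\Omega\subset\cP$ be compact, let $\varphi:\Omega\to[0,1]$ be continuous with $\varphi=1$ on $\Omega\setminus\cU$, and let $\epsilon>0$. There is a sequence of connected graphs $G_L$, with $N\to\infty$ and degrees bounded independently of $L$, such that for all $L$ and all $z\in\Omega$,
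\begin{equation}\label{eq:approx}
|m_{G_L}(z)-\varphi(z)|\le\epsilon,\qquad
|v_{G_L}(z)-(1-\varphi(z)^2)|\le\epsilon .
\end{equation}
Moreover, there are $C,c>0$, independent of $L$ and $z$, such that wherever $\varphi(z)=0$,
\begin{equation}\label{eq:decay}
0\le\av{h_ih_j}\le Ce^{-c\,\mathrm{dist}(i,j)},\qquad m_{G_L}(z)^2\le C/N .
\end{equation}
\end{theorem}

In particular, $\varphi$ is an arbitrary continuous function with values in $[0,1]$ when $\Omega\subset\{\kappa\le4/3\}$. The degree bound depends on $\Omega$, $\varphi$ and $\epsilon$.

\begin{proof}
Almost all agents will live in large cliques, and the switches will decide which cliques communicate. Let $\alpha_-$ and $\alpha_+$ be the extreme values of $\alpha$ on $\Omega$. Fix a large integer $M$ and a small $\eta>0$. The $O(\cdot)$ terms in this proof have absolute constants.

\emph{The graph.} For $1\le k\le M$, apply Lemma~\ref{lem:array} to
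\[
A_k=\{\varphi\ge k/M\},\qquad B_k=\{\varphi\le(k-1)/M\}\subset\cU,
\]
and take a common $\gamma$. A \emph{gate of type $k$} joins two vertices, called terminals. For each row $r$ of the $k$th array it contains $q$ paths between the terminals, with all paths internally disjoint. Such a path has one interior vertex for each entry $H_{rs}$ of the row. That vertex is the root of its own copy of $nH_{rs}$.

At every site $x$ of the square grid $\{1,\dots,L\}^2$, $L\ge2$, place terminals $(x,1),\dots,(x,M)$. Each is a vertex of its own clique $K_Q$. For adjacent sites $x,y$, join $(x,1)$ and $(y,1)$ by a gate of type $1$. For $k\ge2$, join $(x,1)$ and $(x,k)$ by a gate of type $k$. This defines $G_L$.

The terminals and the gate paths form the \emph{skeleton}. The \emph{block} of a skeleton vertex is the clique or the copy of $nH_{rs}$ attached to it. We now choose $q$, $n$ and $Q$, in that order and independently of $L$.

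\emph{Choice of constants.} Let $d$ be the largest length of a gate path and put $p_0=\tanh(\alpha_-/8)$. Choose $q$ so that $(1-p_0^d)^q\le\eta/2$. This fixes a bound $S$ on the number of skeleton vertices in a gate, and a number $\Delta$ strictly larger than every degree in the skeleton. Put
\[
\theta=\frac{\eta}{4S(1+\alpha_+)} .
\]
For a given $z$, call an interior vertex of a gate path \emph{on} if $f_{H_{rs}}(z)\ge\gamma$ and \emph{off} if $f_{H_{rs}}(z)\le-\gamma$. Terminals are always on.

At most $\Delta$ edges leave a block. Given all opinions outside it, its law therefore has density at most $e^{2\alpha_+\Delta}$ with respect to the Boltzmann distribution of the isolated block. By Lemmas~\ref{lem:clique} and~\ref{lem:switch}, for all large $n$ and $Q$, uniformly in $z\in\Omega$,
\begin{equation}\label{eq:cond}
\av{1-u_i\mid\text{rest}}\le\theta\ \text{ if $i$ is on},\qquad
\av{u_i\mid\text{rest}}\le\theta\ \text{ if $i$ is off}.
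\end{equation}
Here we condition on the amplitudes of all other skeleton vertices. Using $|h_i-\sigma_t|\le2(1-h_ih_t)$, we also obtain
\begin{equation}\label{eq:follow}
\av{|h_i-\sigma_t|}\le\theta\quad\text{for every $i$ in the clique of a terminal $t$}.
\end{equation}
Having fixed $n$, take $Q$ so large that at most a fraction $\eta$ of the agents lie outside the terminal cliques.

\emph{Reliability of the gates.} Sample the amplitudes, and then the open edges of (F2). Call a gate \emph{crossed} if one of its paths is entirely open. We need two estimates.

(i) Take $\ell$ vertex-disjoint gates, each of a type $k$ with $z\in A_k$. The probability that none is crossed is at most $\eta^\ell$.

Indeed, by \eqref{eq:cond} and (F3), the on vertices with $u_i\ge1/2$ dominate an independent selection of on vertices with probability $1-2\theta$. An edge between two such vertices has $\tanh J_e\ge p_0$. By (F2) it is enough to consider independent site and bond percolation with these parameters. Each gate has $q$ paths consisting of on vertices, so it fails with probability at most $2S\theta+(1-p_0^d)^q\le\eta$. In this comparison model, vertex-disjoint gates are independent.

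(ii) Take $\ell$ distinct gates, each of a type $k$ with $z\in B_k$. The probability that all are crossed is at most $\eta^\ell$.

Indeed, every path of these gates has an off vertex $i$, and an edge at $i$ satisfies $1-e^{-2J_e}\le2\alpha_+u_i$. By (F2) the probability is at most
\[
\Big\langle\prod_{\text{gates}}\ \sum_{i\text{ off in the gate}}2\alpha_+u_i\Big\rangle\le(2\alpha_+S\theta)^\ell\le\eta^\ell .
\]
For the first inequality, expand the product and apply \eqref{eq:cond} repeatedly, noting that different gates have different off vertices.

\emph{The order parameter.} Fix $z$ and put $k_*=\lfloor M\varphi(z)\rfloor$. Then $z\in A_k$ for $k\le k_*$ and $z\in B_k$ for $k\ge k_*+2$.

If $k_*\ge1$, we use Peierls' argument. When $(x,1)$ and $(y,1)$ are not connected by open edges, some minimal edge cut of the grid separates $x$ from $y$ and has no crossed gate. A minimal cut with $\ell$ edges is dual to a circuit or to a self-avoiding path with both ends on the boundary, and it passes within distance $O(\ell)$ of $x$ or $y$. There are thus $O(\ell^23^\ell)$ such cuts. Any $\ell$ grid edges include at least $\ell/4$ disjoint ones. By (i), the probability of disconnection is at most
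\[
\sum_{\ell\ge1}O(\ell^23^\ell)\,\eta^{\ell/4}=O(\eta^{1/4}).
\]
Applying (i) to at most two further gates, we get $\av{\sigma_t\sigma_{t'}}\ge1-O(\eta^{1/4})$ whenever both terminals have index at most $k_*$.

If $t\ne t'$ and one of them has index at least $k_*+2$, a connection must cross its gate, so $\av{\sigma_t\sigma_{t'}}\le\eta$ by (ii). All remaining pairs form a fraction $O(1/M)$. The average $\bar\sigma$ of the terminal signs therefore satisfies
\[
\av{\bar\sigma^2}=\varphi(z)^2+O(M^{-1}+\eta^{1/4}).
\]
By \eqref{eq:follow} and the choice of $Q$, we have $\av{|\bar h-\bar\sigma|}\le\theta+2\eta$ and $N^{-1}\sum_i\av{h_i^2}\ge1-2\theta-\eta$. This proves \eqref{eq:approx} when $M$ is large and $\eta$ is small.

\emph{Disorder.} If $\varphi(z)=0$, then $z\in B_1$. An open connection from $(x,1)$ to $(y,1)$ requires a self-avoiding grid path all of whose gates are crossed. For $\eta\le1/8$, estimate (ii) bounds its probability by
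\[
\sum_{\ell\ge|x-y|_1}(4\eta)^\ell\le2\cdot2^{-|x-y|_1}.
\]
The graph consists of pieces of bounded size, one for each site and each edge of the grid, which meet only at the terminals $(x,1)$. Assign to each agent $i$ a site $x_i$ of its piece. By (F2), $\av{h_ih_j}$ lies between zero and the probability that $i$ and $j$ are connected, so $0\le\av{h_ih_j}\le C2^{-|x_i-x_j|_1}$. Since $\mathrm{dist}(i,j)\le C(1+|x_i-x_j|_1)$, the first bound in \eqref{eq:decay} follows. Summing over $i$ and $j$ gives the second.
\end{proof}

If the degrees are allowed to grow, the approximation becomes an exact description.

\begin{corollary}\label{cor:all}
For a function $\varphi:\cU\to[0,1]$ the following are equivalent.
\begin{enumerate}
\item[(a)] There are connected graphs $G_n$, with $N\to\infty$, such that $m_{G_n}(z)\to\varphi(z)$ for every $z\in\cU$.
\item[(b)] $\varphi$ is a pointwise limit of continuous functions.
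\end{enumerate}
In that case the graphs can be chosen so that also $v_{G_n}\to1-\varphi^2$. The possible ordered phases $\{\varphi>0\}$ are exactly the countable unions of relatively closed subsets of $\cU$.
\end{corollary}

\begin{proof}
Each $m_G$ is continuous, so (a) implies (b). Conversely, let $\varphi_n\to\varphi$ pointwise, with $\varphi_n$ continuous and truncated to $[0,1]$. Take increasing compact sets $\Omega_n$ with union $\cU$. Theorem~\ref{thm:main}, applied to $\Omega_n$, $\varphi_n$ and $\epsilon=1/n$, supplies a suitable $G_n$ with at least $n$ vertices.

For the last assertion, $\{\varphi>0\}=\bigcup_k\bigcap_{n\ge k}\{\varphi_n\ge1/k\}$ is a countable union of closed sets. Conversely, if the sets $D_k$, $k\ge1$, are closed, then $\sum_k2^{-k}\mathbf 1_{D_k}$ is the pointwise limit of the continuous functions $\sum_k2^{-k}\max\{0,1-n\,\mathrm{dist}(z,D_k)\}$.
\end{proof}

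Knowing the average degree does not restore a single transition line.

\begin{corollary}\label{cor:degree}
Let $A\subset\cP$ and $B\subset\cU$ be disjoint compact sets and let $\bar k>2$. There are connected graphs of bounded degree, with $N\to\infty$ and average degree tending to $\bar k$, such that $m$ is bounded below by a positive constant on $A$, while \eqref{eq:decay} holds on $B$.
\end{corollary}

\begin{proof}
Use the preceding construction with $\Omega=A\cup B$, $\varphi=\mathbf 1_A$ and $\epsilon=1/2$. Take $Q$ so large that the average degree exceeds $\bar k$. Add
\[
P=\left\lfloor\frac{2|E|-\bar kN}{\bar k-2}\right\rfloor
\]
vertices, distributed as evenly as possible among pendant paths, one at each terminal $(x,1)$. These paths have bounded length, and the new average degree $2(|E|+P)/(N+P)$ tends to $\bar k$.

The choice of $\Delta$ allowed for one extra edge at each terminal. All estimates for the original agents, and the proof of \eqref{eq:decay}, therefore remain valid. Since all correlations are nonnegative, on $A$ we have $m\ge\frac12N/(N+P)$, which is bounded below.
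\end{proof}

\section{Percolation analysis}
\label{sec:perc}

The construction relies on agents whose neighborhood keeps them silent. We now show that such agents do not exist when $\kappa$ is large, and that the conclusion of Corollary~\ref{cor:all} then fails as well.

It is convenient to enlarge the class of distributions. A \emph{constrained society} has the Boltzmann weight multiplied by
\[
\prod_iu_i^{n_i}\prod_{ij\in\Pi}\mathbf 1\{\sigma_i=\sigma_j\},
\]
where the $n_i$ are nonnegative integers and $\Pi$ is any set of pairs of agents.

\begin{lemma}\label{lem:loud}
If $\kappa\ge64/9$, then in every constrained society, for all agents $i$ and $j$,
\[
\av{u_i}\ge\frac38,\qquad\av{u_iu_j}\ge\frac1{300}.
\]
Moreover, $z\notin\cU$.
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{eq:psi}
\psi_z(t)\ge1\qquad\text{for }t\ge\mu^2=9/64 .
\end{equation}
We have $2\psi_z(1/\kappa)=e^{1-\delta}+e^{1-1/\delta}$. This expression equals $2$ at $\delta=1$. Its derivative on $(0,1]$ is nonpositive, because $2\log(1/\delta)\le1/\delta-\delta$. Thus $\psi_z(1/\kappa)\ge1=\psi_z(0)$. Convexity and $1/\kappa\le\mu^2$ give \eqref{eq:psi}.

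We claim that the density $\rho$ of any amplitude $u_o$, with respect to $\nu$, satisfies
\begin{equation}\label{eq:cross}
\rho(u)\le\rho(\mu)\le\rho(u')\qquad\text{for }u\le\mu\le u' .
\end{equation}
This property implies
\begin{equation}\label{eq:mean}
\av{u_o}-\mu=\int(u-\mu)\big(\rho(u)-\rho(\mu)\big)\,d\nu\ge0 .
\end{equation}

We prove \eqref{eq:cross} for all constrained societies by induction on $|E|$. If no edge meets $o$, then $\rho\propto u^{n_o}$ and the claim holds. Otherwise, delete the edges at $o$ from $E$, keeping $\Pi$ and all the $n_i$, and let $\av{\cdot}'$ be the resulting average. Then $\rho(u)\propto u^{n_o}W(u)$, where
\[
W(u)=\Big\langle\prod_{i\sim o}e^{uu_i(a\sigma_o\sigma_i-b)}\Big\rangle' .
\]
The function $W$ is convex and $W(0)=1$.

Condition on the amplitudes and expand each factor using $e^{t\sigma_o\sigma_i}=\cosh t+\sigma_o\sigma_i\sinh t$. By (F1), every term has nonnegative expectation. Keeping only the product of hyperbolic cosines gives the first inequality in
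\[
W(\mu)\ge\Big\langle\prod_{i\sim o}\psi_z(\mu u_i)\Big\rangle'
\ge\prod_{i\sim o}\psi_z\big(\mu\av{u_i}'\big)\ge1 .
\]
The second is Jensen's inequality, since the product is jointly log-convex in the amplitudes and hence convex. The third follows from the induction hypothesis, \eqref{eq:mean} and \eqref{eq:psi}.

A convex function with $W(\mu)\ge W(0)$ is at most $W(\mu)$ on $[0,\mu]$ and at least $W(\mu)$ on $[\mu,1]$. Multiplication by $u^{n_o}$ preserves this property, which proves \eqref{eq:cross}. For an unconstrained rooted graph we also obtain $f_H=\log W(1)\ge0$, so $z\notin\cU$.

Finally, \eqref{eq:cross} gives $\rho(\mu)\le1/\nu([\mu,1])=1024/475$. The probability of $u_o\le1/10$ is thus at most $\frac{1024}{475}\cdot\frac3{20}<\frac13$. Two given amplitudes both exceed $1/10$ with probability at least $1/3$, so $\av{u_iu_j}\ge1/300$.
\end{proof}

Write $\mathbb P_p(i\leftrightarrow j)$ for the probability that $i$ and $j$ are connected in independent bond percolation on $G$ with parameter $p$.

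\begin{theorem}\label{thm:perc}
Let $z\in\cP$ have $\kappa>64/9$, and put
\[
\delta_0=\frac{64}{64+9\alpha},\qquad\lambda=\alpha(\delta-\delta_0)>0,\qquad p=1-e^{-\lambda/600}.
\]
On every finite graph $G$, for all agents $i$ and $j$,
\begin{equation}\label{eq:perc}
\av{h_ih_j}\ge\frac1{300}\,\mathbb P_p(i\leftrightarrow j).
\end{equation}
Consequently, $m_G(z)\ge m_G(z')/18$ for every $z'=(\alpha',\delta')\in\cP$ with $\alpha'\le\lambda/1200$.
\end{theorem}

\begin{proof}
The point $(\alpha,\delta_0)$ has $\kappa=64/9$. With $x_+=\max\{x,0\}$, the weight of an edge $e=xy$ can be written as
\[
e^{-\alpha V_\delta(h_x,h_y)}=e^{-\alpha V_{\delta_0}(h_x,h_y)}\sum_{k_e\ge0}\frac{\big(\lambda(h_xh_y)_+\big)^{k_e}}{k_e!}.
\]
In the manner of Edwards and Sokal \cite{ES}, regard the integers $k_e$ as additional random variables. Given all of them, the opinions form a constrained society at $(\alpha,\delta_0)$, with $\Pi=\{e:k_e\ge1\}$ and $n_x=\sum_{e\ni x}k_e$.

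Fix all these integers except $k_e$, and let $\av{\cdot}^0$ denote the constrained society with $k_e=0$. By (F1) and Lemma~\ref{lem:loud},
\[
\av{(h_xh_y)_+}^0=\tfrac12\av{u_xu_y(1+\sigma_x\sigma_y)}^0\ge\frac1{600}.
\]
The conditional probability of $k_e=0$ is $1/\av{e^{\lambda(h_xh_y)_+}}^0$, which is at most $e^{-\lambda/600}$ by Jensen's inequality. By (F3), $\Pi$ dominates bond percolation with parameter $p$.

Now condition on all the $k_e$. If $\Pi$ connects $i$ and $j$, then $h_ih_j=u_iu_j$, whose conditional mean is at least $1/300$. Otherwise the conditional mean of $h_ih_j$ is nonnegative by (F1). This proves \eqref{eq:perc}.

At $z'$ all Ising couplings are at most $\alpha'$. If $2\alpha'\le\lambda/600$, then (F2) bounds the correlation at $z'$ above by $\mathbb P_p(i\leftrightarrow j)$. Summing over $i$ and $j$ gives $m_G(z)^2\ge m_G(z')^2/300$.
\end{proof}

Given any $z$ with $\kappa>64/9$, take $z'=(\alpha',1/2)$ with $\alpha'\le\min\{1,\lambda/1200\}$. This point has $\kappa\le1$, and no sequence of networks has $m(z')\to1$ and $m(z)\to0$. Thus Corollary~\ref{cor:all} is false on any domain that contains $\{\kappa\le4/3\}$ and even one point with $\kappa>64/9$. If $\kappa_*$ is the supremum of the numbers $c$ for which that corollary holds on $\{\kappa<c\}$, we have proved
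\begin{equation}\label{eq:gap}
\frac43\le\kappa_*\le\frac{64}{9}.
\end{equation}

\section{Discussion: Diversity of social networks}
\label{sec:disc}

We can now return to the three conclusions recalled in the Introduction. Taking $\varphi=1-\delta$ in Corollary~\ref{cor:all} gives societies whose limiting diversity of opinion strictly increases with corroboration throughout $\cU$. Taking $\varphi=e^{-\alpha}$ gives societies in which, throughout $\cU$, greater peer pressure lowers the order parameter and widens the histogram. In both examples the society is ordered on all of $\cU$.

By Corollary~\ref{cor:degree}, order can be lost and recovered any prescribed number of times along a line of constant $\alpha$ or constant $\delta$. This happens with bounded degrees and with limiting average degree $\bar k=22$, the value used for the Barab\'asi--Albert networks in \cite{VSJC}. Exchanging $A$ and $B$ within $\cU$ gives two families with the same limiting average degree and opposite phases on both sets.

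Both regimes meet the range of parameters used in \cite{VSJC}. At $\alpha=1.98$, the value chosen there for the Facebook network, $\cU$ contains all $0<\delta\le0.4$. At $\alpha=8$, the value chosen for the Barab\'asi--Albert fits, Theorem~\ref{thm:perc} applies to $8/17<\delta<1$.

Our networks are large and specially designed, and they do not contradict the simulations in \cite{VSJC}. They show that, in $\cU$, a derivation of the reported trends must use more about the network than its connectedness and its average degree.

\section{Conclusions and perspectives}
\label{sec:concl}

We have described all limiting order parameters of the model on the region $\cU$, which lies between $\{\kappa\le4/3\}$ and $\{\kappa<64/9\}$. The mechanism is the unequal treatment of agreement and disagreement. An agent with many divided neighbors can avoid the cost of dissent by holding almost no opinion, and layers of such agents can amplify any difference between two parameter values. When $\kappa\ge64/9$, no network lowers an agent's mean conviction below that of an isolated agent.

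Several questions remain open. We have not closed the gap in \eqref{eq:gap}, and we do not know whether $\cU$ is simply the set $\{\int\psi_z\,d\nu<1\}$ detected by a single edge. Theorem~\ref{thm:perc} compares widely separated pressures and leaves open whether $m_G$ is monotone at large $\kappa$. It would also be interesting to know whether the degree bound in Theorem~\ref{thm:main} can be made to depend on $\Omega$ alone. Finally, at $\delta=0$ large cliques no longer reach full conviction, so a different construction would be needed there.

\end{document}
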